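# A Cube-Root Threshold for Detecting Orbitopal Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orbitopal symmetry of a binary program splits all $n$ variables into $q$ interchangeable blocks. We determine the complexity of finding one when neither the blocks nor the assignment structure are known. Given generators of the symmetry group of the formulation, time $2^{O(n/q^3)}$ times a polynomial suffices. Under the Exponential Time Hypothesis, the order of this exponent is optimal for $q\ge3$ when $n/q^3$ grows faster than $\log n$. Restricted to $q\ge n^\alpha$, the problem is $\mathcal{NP}$-complete for $\alpha<1/3$ and polynomially Turing equivalent to graph isomorphism for $1/3\le\alpha<1$.

&nbsp;

Many integer programs contain a matrix of variables whose columns can be permuted freely. The orbitopes of Kaibel and Pfetsch [9] remove the resulting redundancy, and related techniques have recently been carried over to SAT by Anders et al. [2]. Before a solver can apply them, it has to find the matrix.

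Berthold and Pfetsch [4] studied the complexity of this task. They give a linear time algorithm for the case in which the rows of the matrix are supplied as so-called leading constraints, whose removal decomposes the program. Without leading constraints, they prove graph isomorphism hardness. They also describe the problem as polynomially equivalent to graph automorphism, and they state without proof that finding leading constraints is equivalent to graph isomorphism.

For two unknown blocks, one is asking for a fixed-point-free automorphism of order two, which Lubiw [11] showed to be $\mathcal{NP}$-complete. For more blocks, the published methods known to us are heuristics or need extra assumptions. Devriendt et al. [6] and Hojny and Pfetsch [7] look for generators of a special shape. The method of Anders et al. [1] is guaranteed to succeed if the relevant factor of the group consists of the column permutations alone and the underlying graph has the Tinhofer property.

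In this paper, we show that the complexity is governed by $n/q^3$, where $n$ is the number of variables and $q$ the number of blocks. For every $q\ge3$, a satisfiability problem with $n/q^3$ clauses can be encoded in a program whose symmetry group is explicitly known (Theorem 2.1). Hence, when the blocks are unknown, neither of the above equivalences holds unless graph isomorphism is $\mathcal{NP}$-hard. Most of the work goes into showing that this construction is optimal: for every permutation group, the search can be reduced to $2^{O(n/q^3)}$ cases (Theorem 4.2). The equivalence with graph isomorphism is therefore restored at $q=n^{1/3}$ (Corollary 4.3).

As in [4], the blocks have to cover all variables. The upper bound depends on the classification of finite simple groups through the results that we cite.

## 1 Orbitopal Symmetries of Binary Programs

In this section, we fix notation and state the detection problem.

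We write $[k]=\{1,\dots,k\}$. The symmetric and alternating groups on a set $Y$ are $\mathfrak S(Y)$ and $\mathfrak A(Y)$, abbreviated to $\mathfrak S(k)$ and $\mathfrak A(k)$ for $Y=[k]$. Permutations act on the right, and $g^h=h^{-1}gh$. The *support* of a permutation is the set of points that it moves.

Consider a binary program (BP) with rational data,
$$\min\{c^Tx : Ax\le b,\ x\in\{0,1\}^n\},$$
and let $X$ be its set of variables. Its *symmetry group* $G\le\mathfrak S(X)$ consists of the permutations that preserve the objective and map the set of constraints to itself. This group is induced by the automorphisms of a colored graph [4]. Generators can thus be computed in polynomial time with an oracle for graph isomorphism [14].

An *array* $F$ is a nonempty matrix with $q$ columns whose entries are distinct variables. We also regard $F$ and its columns as sets. For $\sigma\in\mathfrak S(q)$, let $\sigma_F\in\mathfrak S(X)$ permute the entries of each row according to $\sigma$ and fix all variables outside $F$. Put
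$$\mathfrak A(F):=\{\sigma_F:\sigma\in\mathfrak A(q)\},\qquad t_F:=(1\,2)_F .$$

**Definition 1.1.** *An array $F$ is a* frame *of a group $K\le\mathfrak S(X)$ if $\mathfrak A(F)\le K$. It is an* orbitopal symmetry *of $K$ if, in addition, it contains all variables and $t_F\in K$. Its columns are then called* blocks.

For $K=G$, this is equivalent to the definition in [4], which asks for an involution exchanging any two blocks and fixing everything else. Indeed, the involutions that exchange the first block with the others define the rows of an array. A *leading system* is a set of constraints whose left-hand sides are the row sums of $F$. In the usual assignment model for graph coloring, for instance, blocks correspond to colors and leading constraints to vertices.

The *detection problem* is to decide, given a BP and a divisor $q\ge2$ of $n$, whether $G$ has an orbitopal symmetry with $q$ blocks. It belongs to $\mathcal{NP}$.

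We use several polynomial time algorithms for permutation groups given by generators. Orders, membership, orbits, primitive quotient actions, pointwise stabilizers, and kernels and preimages under actions are treated in [15]. One can also compute a composition series [12], a Sylow subgroup [10], and the intersection of a solvable group with an arbitrary group [13].

## 2 Hardness of Detecting Orbitopal Symmetries

An instance of *positive 1-in-3-SAT* consists of three-element clauses $e_1,\dots,e_s$ with union $[\nu]$. It is satisfiable if some subset of $[\nu]$ meets every clause exactly once. As in Lubiw's approach [11], we let a direct product with one factor per Boolean variable act on clause gadgets.

**Theorem 2.1.** *Let an instance of positive 1-in-3-SAT with $s$ clauses and an integer $q\ge3$ be given. In time polynomial in $s$ and $q$, one can construct a BP with $n=sq^3$ variables and a 0/1-matrix with six nonzeros per column, together with generators of its symmetry group, such that the following are equivalent:*

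*(i) The instance is satisfiable.*

*(ii) The BP has an orbitopal symmetry with $q$ blocks that has a leading system.*

*(iii) The BP has an orbitopal symmetry with $q$ blocks.*

*Proof.* For each $k\in[s]$, we introduce a cube of variables $x_{k,a}$, indexed by the maps $a\colon e_k\to[q]$. They have objective coefficient $-k$. For every axis-parallel line in a cube, we require that the sum of its $q$ variables is at most $1$. The cubes are coupled by
$$\sum_{k:\,v\in e_k}\ \sum_{a:\,a(v)=j}x_{k,a}\le v+1\qquad\text{for all } v\in[\nu],\ j\in[q].\tag{1}$$

Let $(g_1,\dots,g_\nu)\in\mathfrak S(q)^\nu$ act by applying $g_v$ to coordinate $v$ in every cube that has this coordinate. This is a symmetry. Conversely, the right-hand sides force any symmetry to permute the $q$ constraints (1) that belong to a given $v$. A variable is determined by its objective coefficient and the three constraints (1) that contain it. Hence $G=\mathfrak S(q)^\nu$.

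Suppose that $V\subseteq[\nu]$ meets every clause once. Let $\mathfrak S(q)$ act simultaneously on the coordinates in $V$ and trivially on the others. Its orbits are axis-parallel lines, and we obtain (ii). Clearly, (ii) implies (iii).

Now assume (iii), and let $H\le G$ be the group of column permutations. All its orbits have size $q$, and it is 2-transitive on each of them. The projection of an orbit to a coordinate is equivariant, and hence constant or bijective. On each coordinate, $H$ therefore acts trivially or 2-transitively. Let $V$ be the set of coordinates of the second kind.

Every clause meets $V$, because $H$ fixes no variable. Suppose that a clause contains distinct $u,v\in V$. An orbit in its cube projects bijectively to both coordinates, so the two actions are equivalent. Then $H$ has an orbit of size $q(q-1)>q$ on the pairs $(a(u),a(v))$, which is impossible. This proves (i). □

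In particular, for each fixed $q\ge3$, it is $\mathcal{NP}$-complete to decide whether a BP contains the leading system of an orbitopal symmetry.

The Exponential Time Hypothesis (ETH) implies that, for some $\varepsilon>0$, 3-colorability of a graph $(V,E)$ cannot be decided in time $O(2^{\varepsilon(|V|+|E|)})$; see Impagliazzo et al. [8].

**Corollary 2.2.** *Assume ETH. There is a $\delta>0$ with the following property. Let $q(s)\ge3$ be computable in time polynomial in $s$, with $\log q(s)=o(s)$. Then the instances with $q=q(s)$ and $n=sq^3$ from Theorem 2.1 cannot be decided in time $2^{\delta n/q^3}n^{O(1)}$, even if generators of $G$ are given.*

*Proof.* Encode 3-colorability by a clause $\{v_1,v_2,v_3\}$ for each vertex $v$ and a clause $\{u_j,v_j,z_{uv,j}\}$ for each edge $uv$ and each $j\in[3]$. This gives $s=|V|+3|E|$ clauses. Apply Theorem 2.1 and note that $n/q^3=s$ and $n^{O(1)}=2^{o(s)}$. Thus $\delta=\varepsilon/4$ works. □

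## 3 Decomposing Orbitopal Symmetries

In the construction above, an orbitopal symmetry is assembled from a short list of frames, one per Boolean variable. We show that such a list exists for every group $G\le\mathfrak S(X)$. Moreover, three frames on the list can share a variable only if one of them has at least $q^3$ entries. Throughout this section, $q\ge9$.

A *link* between disjoint nonempty sets $C,D\subseteq X$ is an involution with support $C\cup D$ that maps $C$ to $D$. A *rotation* on three disjoint nonempty sets is a permutation of order three that permutes them cyclically and fixes everything else. Its cycles match the three sets with one another and thereby define three links. The product of two different ones is the rotation or its inverse.

The first lemma is the classical commutator construction of 3-cycles, applied to sets. It does not involve $q$.

**Lemma 3.1.** *Suppose that the supports of $g$ and $h$ intersect in $C\ne\emptyset$, and that $C^g$ and $C^h$ are disjoint from $C$. Then $h^{-1}g^{-1}hg$ is a rotation on $C,C^g,C^h$. Two of its links are $x\leftrightarrow x^g$ and $x\leftrightarrow x^h$, for $x\in C$.*

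*Proof.* The set $C^g$ is fixed pointwise by $h$, and $C^h$ is fixed pointwise by $g$. In particular, they are disjoint. The link $\tau\colon x\leftrightarrow x^g$ agrees with $g$ on the support of $h$. Hence $h^{-1}g^{-1}hg=h^{-1}\tau h\tau=\tau^h\tau$, where $\tau^h$ is the link $x^h\leftrightarrow x^g$. □

**Lemma 3.2.** *Let $\Omega$ be a collection of at least $q$ disjoint nonempty subsets of $X$, and let the group $K$ contain a rotation on any three of them. Call a link* admissible *if it belongs to some rotation in $K$ on members of $\Omega$.*

*(i) The product of any two admissible links lies in $K$.*

*(ii) Any $q$ members of $\Omega$ are the columns of a frame of $K$.*

*(iii) Let the array $E$ consist of some or all rows of a frame $F$ of $K$, and let its columns belong to $\Omega$. Then its column transpositions are admissible, and $E$ is a frame of $K$.*

*Proof.* (i) The links of a rotation in $K$ lie in one left coset of $K$. Suppose that the triples of two rotations share exactly one member. By Lemma 3.1, a third rotation in $K$ shares a link with each of them, so their cosets agree. Since $|\Omega|\ge9$, for any two triples there is a triple meeting each in exactly one member. Hence all admissible links lie in the same coset. As they are involutions, (i) follows.

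(ii) Choose admissible links from the first set to the others, and use them to form the rows. Then apply (i).

(iii) Let $C_1,\dots,C_q$ be the columns of $E$. Apply Lemma 3.1 to $(1\,2\,3)_F$ and a rotation in $K$ on $C_1,C_4,C_5$. This shows that $(1\,2)_E$ is admissible. The other transpositions are treated alike, and (i) gives $\mathfrak A(E)\le K$. □

To find such collections $\Omega$, we study how a frame $F$ acts on partitions. Suppose that $\mathfrak A(F)$ permutes a collection $Z$ of disjoint nonempty sets and moves $z\in Z$. For $x\in z$, the stabilizer of $x$ is contained in that of $z$. So $x$ is an entry of $F$, and the two stabilizers coincide, because $\mathfrak A(q-1)$ is maximal in $\mathfrak A(q)$. Therefore:
$$\text{Each nontrivial orbit of }\mathfrak A(F)\text{ on }Z\text{ consists of }q\text{ sets, one inside each column of }F.\tag{2}$$

We need the following special case of a result of Burness and Guralnick [5, Corollary 2]. It builds on work of Liebeck and Saxl and of Guralnick and Magaard.

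**Theorem 3.3** ([5]). *Suppose that an element of order three in a finite primitive permutation group $P$ fixes more than half of the points. Then $\mathfrak A(d)^r\le P\le\mathfrak S(d)\wr\mathfrak S(r)$ for some $d,r,k$, where the wreath product has its product action on $r$-tuples of $k$-subsets of $[d]$.*

**Lemma 3.4.** *Let $K\le\mathfrak S(X)$ induce a primitive group $P$ on an invariant partition $Z$ of one of its orbits. Let $F$ be a frame of $K$ such that the image $H$ of $\mathfrak A(F)$ in $P$ is nontrivial. Then every nontrivial normal subgroup of $P$ contains $H$. If the conjugates of $H$ generate $P$, then $P=\mathfrak A(Z)$.*

*Proof.* Since $\mathfrak A(q)$ is simple, $H\cong\mathfrak A(q)$. By (2), the image of a 3-cycle fixes at least two thirds of $Z$, so Theorem 3.3 applies.

If $H$ permuted the $r$ coordinates nontrivially, it would do so faithfully. The same element would then cycle three coordinates and fix at most a quarter of $Z$. Thus $H\le\mathfrak S(d)^r$, which implies $H\le\mathfrak A(d)^r$ and $d\ge q$. By primitivity, $P$ is transitive on the coordinates. Hence $\mathfrak A(d)^r$ is a minimal normal subgroup. Its centralizer is trivial, so it lies in every nontrivial normal subgroup.

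If the conjugates of $H$ generate $P$, then $P=\mathfrak A(d)^r$, and so $r=1$. By (2), two disjoint 3-cycles yield nontrivial $g,h\in\mathfrak A(d)$ that move no common $k$-subset. Choose $u\ne u^g$ and $v\ne v^h$ in $[d]$. If $2\le k\le d-2$, some $k$-subset contains exactly one point of $\{u,u^g\}$ and exactly one of $\{v,v^h\}$. It is moved by both $g$ and $h$, a contradiction. Thus $k\in\{1,d-1\}$ and $P=\mathfrak A(Z)$. □

A subgroup is *subnormal* if it can be reached by repeatedly passing to a normal subgroup. The next lemma belongs to Wielandt's theory of such subgroups [16]. We include the short proof.

**Lemma 3.5.** *Let $\psi$ be a homomorphism from a finite group $K$ onto a nonabelian simple group. Call a subgroup* full *if it has the same image as $K$.*

*(i) The intersection of full normal subgroups is full.*

*(ii) The smallest full normal subgroup $R$ lies in every subnormal subgroup of $K$ with nontrivial image. In particular, $R\cap\ker\psi$ is the only maximal normal subgroup of $R$.*

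*Proof.* The intersection of two normal subgroups contains their commutator, and $\psi(K)$ is perfect. This gives (i).

The smallest full normal subgroup of $R$ is invariant under conjugation by $K$, so it equals $R$. Let $K=S_0\trianglerighteq\dots\trianglerighteq S_\ell$ with $\psi(S_\ell)\ne1$. All $S_j$ are full by simplicity. If $R\le S_j$, then $R\cap S_{j+1}$ is full by (i) and normal in $R$. Hence $R\le S_{j+1}$, and (ii) follows by induction. □

The key step is to produce elements with small support. The use of pointwise stabilizers that still map onto an alternating group resembles Babai's local certificates [3]. There, the degree of the alternating group has to be at least logarithmic in $n$. Here, the presence of a frame makes $q\ge9$ sufficient.

**Proposition 3.6.** *Let $K\le\mathfrak S(X)$ act on an invariant partition $Y$ of one of its orbits through a surjection $\psi\colon K\to\mathfrak A(Y)$. Suppose that $\psi(\mathfrak A(F))\ne1$ for some frame $F$ of $K$. Let $R$ be as in Lemma 3.5, and put*
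$$C_y:=\{x\in X:\text{every element of }K\text{ that fixes }x\text{ also fixes }y\},\qquad y\in Y.\tag{3}$$

*(i) The sets $C_y$ are nonempty and disjoint, and $K$ permutes them according to $\psi$. They do not change if $K$ is replaced by $R$ in (3).*

*(ii) For every five-element set $\Delta\subseteq Y$, the elements of $R$ with support in $\bigcup_{y\in\Delta}C_y$ induce $\mathfrak A(\Delta)$.*

*(iii) $R$ contains a rotation on any three of the sets $C_y$.*

*Proof.* By (2), $|Y|\ge q$. Let $S$ be minimal among the subnormal subgroups of $K$ that contain $\mathfrak A(F)$. Then $S$ is generated by its conjugates of $\mathfrak A(F)$, and $R\le S$. For $W\subseteq X$, let $S_{(W)}$ denote the pointwise stabilizer.

Consider a nontrivial orbit $O$ of $S$. Choose an invariant partition $Z$ of $O$ with $|Z|\ge2$ on which $S$ acts primitively, and call this action $\chi$. The group $\mathfrak A(F)$ acts nontrivially on $Z$. By Lemma 3.4 and (2), $\chi(S)=\mathfrak A(Z)$ and $|Z|\ge q$.

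Let $z\in Z$ be moved by $\mathfrak A(F)$. By (2), it lies inside a column, so a subgroup $\mathfrak A(q-1)$ of $\mathfrak A(F)$ fixes it pointwise. Both $\psi$ and $\chi$ are injective on $\mathfrak A(F)$. Hence
$$\psi(S_{(z)})\ne1\quad\text{and}\quad\chi(S_{(z)})\ne1.\tag{4}$$
By conjugation, (4) holds for every $z\in Z$. Note that $S_{(z)}$ is normal in the setwise stabilizer of $z$ in $S$. There are two cases.

*Case 1: $\psi$ and $\chi$ have the same kernel on $S$.* Every automorphism of $\mathfrak A(Y)$ is induced by $\mathfrak S(Y)$, so the two actions are equivalent. Write $Z=\{z_y:y\in Y\}$ accordingly. By (4) and simplicity, $\psi(S_{(z_y)})=\mathfrak A(Y\setminus\{y\})$.

*Case 2: The kernels differ.* Then $(\psi,\chi)$ maps $S$ onto $\mathfrak A(Y)\times\mathfrak A(Z)$. The image of $S_{(z)}$ is a normal subgroup of $\mathfrak A(Y)\times\mathfrak A(Z\setminus\{z\})$, and by (4) it is this whole product. Thus each $S_{(z)}\cap\ker\chi$ is a normal subgroup of $\ker\chi$ that $\psi$ maps onto $\mathfrak A(Y)$. Intersecting over $z\in Z$ and using Lemma 3.5(i), we get $\psi(S_{(O)})=\mathfrak A(Y)$.

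Let $D_y$ be the union of the sets $z_y$ over all orbits in Case 1. These sets are disjoint, and $S$ permutes them according to $\psi$. For a five-element set $\Delta\subseteq Y$, let $S^\Delta$ be the preimage of $\mathfrak A(\Delta)$ in $S$. Intersect $S^\Delta$ with each of the following groups:

- $R$;
- $S_{(z_y)}$, for each orbit in Case 1 and each $y\notin\Delta$;
- $S_{(O)}$, for each orbit $O$ in Case 2.

Each resulting subgroup is normal in $S^\Delta$ and maps onto $\mathfrak A(\Delta)$. By Lemma 3.5(i), so does their intersection. This proves (ii) for the sets $D_y$, and it shows that they are nonempty.

Given distinct $y,y',y''$, choose five-element sets $\Delta'\ni y,y'$ and $\Delta''\ni y,y''$ that meet only in $y$. Take elements as in (ii) that map $y$ to $y'$ and to $y''$, respectively. Their supports intersect in $D_y$, so Lemma 3.1 proves (iii) for the sets $D_y$.

It remains to show that $D_y=C_y$. If $x\in D_y$, every element of $R$ that fixes $x$ fixes $y$. If $x\notin D_y$, some rotation in $R$ fixes $x$ and moves $y$. Hence $D_y$ is given by (3) with $R$ in place of $K$, and in particular $C_y\subseteq D_y$. As $R$ is normal in $K$, this description also shows that $K$ permutes the sets $D_y$ according to $\psi$. Therefore $D_y\subseteq C_y$. □

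We apply this along a chain $G=G_0\triangleright G_1\triangleright\dots\triangleright G_L=1$. If $G_i\ne1$, choose an orbit of $G_i$ with an invariant partition $Y_i$, where $|Y_i|\ge2$, on which the action $\psi_i$ is primitive. If $\psi_i(G_i)$ is simple, let $G_{i+1}:=\ker\psi_i$. Otherwise, let $G_{i+1}$ be the preimage of a nontrivial proper normal subgroup. Since $L\le\log_2 n!$, the chain can be computed in polynomial time.

Call $i$ *active* if some frame of $G_i$ is not a frame of $G_{i+1}$. For active $i$, Lemma 3.4 shows first that $\psi_i(G_i)$ is simple, and then that it equals $\mathfrak A(Y_i)$. Thus $G_{i+1}=\ker\psi_i$, and Proposition 3.6 applies to $G_i$. We denote the resulting group $R$ by $R_i$.

**Definition 3.7.** *For active $i$, the sets (3) are called* cells*, and they form the* family *$\Omega_i$. Choose $\lfloor|\Omega_i|/q\rfloor$ disjoint $q$-subsets of $\Omega_i$. For each of them, choose one frame of $G_i$ with these columns, using Lemma 3.2(ii). The chosen frames are the* tiles*. A family and its tiles are* large *if the cells have at least $q^2$ elements, and* small *otherwise.*

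If $i<j$ are active, then $G_j$ maps each cell of $\Omega_i$ to itself and is transitive on $\Omega_j$. Hence different families have no cell in common.

**Lemma 3.8.**

*(i) The tiles can be computed in polynomial time from generators of $G$.*

*(ii) $G$ permutes the families.*

*(iii) Every variable is covered by at most two small families, and there are fewer than $4n/q^3$ large tiles.*

*Proof.* (i) For each $i$, check that $|Y_i|\ge q$ and $\psi_i(G_i)=\mathfrak A(Y_i)$. Compute the sets (3) from point stabilizers, and check that they are disjoint. For each five-element set $\Delta$, check that the pointwise stabilizer of $X\setminus\bigcup_{y\in\Delta}C_y$ in $G_i$ induces $\mathfrak A(\Delta)$.

An active index passes these tests by Proposition 3.6. Conversely, if $i$ passes, we obtain rotations as commutators, exactly as in that proof. Lemma 3.2(ii) turns them into frames that act nontrivially on $Y_i$. So $i$ is active, and we have constructed its tiles.

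(ii) Let $i$ be active and $g\in G$. By Lemma 3.2(ii), $R_i$ has a frame $F$ that acts nontrivially on $\Omega_i$. By Lemma 3.5(ii), the $R_i$-conjugates of $\mathfrak A(F)$ generate $R_i$.

The group $R:=R_i^g$ is subnormal in $G$. Let $j$ be the largest index with $R\le G_j$. Then $\mathfrak A(F)^g\not\le G_{j+1}$, so $j$ is active and $\psi_j(R)=\mathfrak A(Y_j)$. Lemma 3.5(ii) gives $R_j\trianglelefteq R$. The only maximal normal subgroup of $R$ must be $R\cap\ker\psi_j$, and it does not contain $R_j$. Hence $R_j=R$.

Thus $R$ acts on both $\Omega_i^g$ and $\Omega_j$ as the alternating group, with the same kernel. These actions are equivalent. By Proposition 3.6(i), $R$ and its action determine the cells, so $\Omega_i^g=\Omega_j$.

(iii) Let $x$ lie in a cell $C\in\Omega_i$. The orbit $x^{G_i}$ is spread evenly over at least $q$ cells, whereas $x^{G_{i+1}}\subseteq C$. Therefore
$$|x^{G_i}|\ge q\,|x^{G_{i+1}}|\qquad\text{and}\qquad|C|\ge|x^{G_{i+1}}|.$$
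List the families that cover $x$ by decreasing index. By induction, the cells of the $k$-th family have at least $q^{k-1}$ elements. Only the first two families can be small.

Tiles of one family are disjoint. A large tile through $x$ that belongs to the $k$-th family has at least $\max\{q^3,q^k\}$ entries. The number of large tiles is thus
$$\sum_{x\in X}\ \sum_{T\ni x\text{ large}}\frac1{|T|}\ \le\ n\Big(\frac3{q^3}+\sum_{k\ge4}\frac1{q^k}\Big)<\frac{4n}{q^3}.\qquad\square$$

A *tiling* of $U\subseteq X$ is a set $\mathcal T$ of tiles that partitions $U$. We put $t_{\mathcal T}:=\prod_{T\in\mathcal T}t_T$.

**Proposition 3.9.** *$G$ has an orbitopal symmetry if and only if $X$ has a tiling $\mathcal T$ with $t_{\mathcal T}\in G$.*

*Proof.* Stacking the tiles of such a tiling gives an orbitopal symmetry.

Conversely, suppose that an orbitopal symmetry exists. We show by induction on $i$ that there is one, say $F$, whose rows can be divided into

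- *finished* frames of $G$, each having the same set of columns as a tile of some family $\Omega_j$ with $j<i$, and
- a remainder $F'$ that is empty or a frame of $G_i$.

For $i=0$, take $F'=F$. In the step from $i$ to $i+1$, nothing needs to be done if $F'$ is empty or a frame of $G_{i+1}$. Otherwise, $i$ is active. By (2), the nontrivial orbits of $\mathfrak A(F')$ on $\Omega_i$ are disjoint $q$-sets.

Some permutation of $\Omega_i$ maps these orbits to column sets of tiles. We can make it even by composing it with a transposition inside one orbit. It is then induced by some $g\in G_i$. Apply $g$ to all entries of $F$. The result is again an orbitopal symmetry, and the remainder is again a frame of $G_i$. The finished frames keep their columns, since $G_i$ preserves each cell of an earlier family.

We may therefore assume that each nontrivial orbit of $\mathfrak A(F')$ on $\Omega_i$ is the column set of a tile. The union of its cells is invariant under $\mathfrak A(F')$, so it consists of rows of $F'$. By (2), these rows form an array $E$ whose columns are those cells. By Lemma 3.2(iii), $E$ is a frame of $G_i$.

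Declare all these arrays $E$ finished, and let $F''$ consist of the remaining rows. For even $\sigma$, the permutation $\sigma_{F''}=\sigma_{F'}\prod_E\sigma_E^{-1}$ lies in $G_i$ and preserves each cell of $\Omega_i$. Hence it lies in $G_{i+1}$, which completes the induction.

For $i=L$, the remainder is empty. Replace each finished frame $E$ by the tile $T$ with the same columns. This gives a tiling $\mathcal T$ of $X$. By Lemma 3.2(i) and (iii), applied to $G$, we have $t_Et_T\in G$. Different pairs $(E,T)$ have disjoint supports, so $t_{\mathcal T}=t_F\prod t_Et_T\in G$. □

## 4 Complexity of Detection Without Known Structure

We can afford to enumerate the large tiles of a tiling. The small tiles may still leave exponentially many choices, which are coupled by the condition $t_{\mathcal T}\in G$. The next lemma resolves them by a group intersection.

**Lemma 4.1.** *Let $q\ge9$, and let $\mathcal L$ be a set of disjoint large tiles. In polynomial time, one can extend $\mathcal L$ by small tiles to a tiling $\mathcal T$ of $X$ with $t_{\mathcal T}\in G$, or decide that this is impossible.*

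*Proof.* Consider the small tiles that are disjoint from all tiles in $\mathcal L$. We may assume that they cover the remaining variables. Join two of them by an edge if they intersect. By Lemma 3.8(iii), a common variable lies in no third small tile, so a tiling uses exactly one end of each edge.

The variables of a connected component thus have at most two tilings by these tiles, and 2-coloring finds them. If there are two, they have no tile in common. If some component has none, we stop. Let $t_0$ be the product of the $t_T$ over $\mathcal L$ and over all uniquely determined tilings.

Let $U_1,\dots,U_k$ be the variable sets of the other components. Write $a_\ell$ and $\hat a_\ell$ for the involutions of the two tilings of $U_\ell$, and put
$$t:=t_0a_1\cdots a_k,\qquad\rho_\ell:=a_\ell\hat a_\ell.$$
The $\rho_\ell$ have disjoint supports. We have to solve
$$t\rho_1^{\varepsilon_1}\cdots\rho_k^{\varepsilon_k}\in G,\qquad\varepsilon\in\{0,1\}^k.\tag{5}$$

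We claim that if (5) is solvable, then $\rho_\ell^2\in G$ for every $\ell$. Fix $\ell$ and drop it from the notation. Let $g\in G$ be the product in a solution. Exchanging the two tilings of $U$ inverts $\rho$, so we may assume that $g$ agrees with $a$ on $U$. Then $\rho^2=\hat a^g\hat a$.

For $x\in U$, let $\Omega(x)$ and $\hat\Omega(x)$ be the families of its tiles in the two tilings. They are different, and they are the only small families covering $x$. The element $g$ preserves each tile of the first tiling and fixes its third column. It also permutes the families, and different families share no cell. Hence $\Omega(x)^g=\Omega(x)=\Omega(x^g)$. Consequently, $\hat\Omega(x)^g$ is the other small family covering $x^g$, namely $\hat\Omega(x^g)$.

Thus $g$ maps $U_\Omega:=\{x\in U:\hat\Omega(x)=\Omega\}$ onto $U_{\Omega^g}$. It follows that the second tiling and its image under $g$ both partition each $U_\Omega$ into frames of $G$ with columns in $\Omega$. These frames all have the same size, so the two partitions use equally many. By Lemma 3.2(iii), the restriction of $\hat a^g\hat a$ to $U_\Omega$ is a product of an even number of admissible links. It lies in $G$ by Lemma 3.2(i). Multiplying over all $\Omega$ proves the claim.

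We therefore test whether all $\rho_\ell^2$ lie in $G$, and stop if one does not. Otherwise, allowing arbitrary integer exponents does not affect the solvability of (5). So (5) is solvable if and only if $tB$ meets $G$, where $B:=\langle\rho_1,\dots,\rho_k\rangle$ is abelian.

Conjugation by the involution $t$ inverts each $\rho_\ell$. Hence $P:=B\cup tB$ is a solvable group, and $G\cap P$ can be computed in polynomial time [13]. The coset $tB$ meets $G$ exactly if $t\in B$ or $G\cap P\not\le B$. To find a solution, fix the tiling of one component at a time and repeat the test. □

**Theorem 4.2.** *Let generators of $G\le\mathfrak S(X)$ and a divisor $q\ge2$ of $n=|X|$ be given. One can find an orbitopal symmetry with $q$ blocks, or decide that none exists, in time $2^{O(n/q^3)}$ times a polynomial in the input length. All constants are independent of $q$. For $q\ge9$, the exponential factor is at most $2^{4n/q^3}$.*

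*Proof.* For $q\ge9$, compute the tiles and apply Lemma 4.1 to every set of disjoint large tiles. Proposition 3.9 gives correctness, and Lemma 3.8 gives the running time.

For $q\le8$, a factor $2^{O(n)}$ suffices. If $q=2$, we need a fixed-point-free involution. If one exists, every Sylow 2-subgroup contains one. We compute such a subgroup and inspect its at most $2^{n-1}$ elements.

For $3\le q\le8$, enumerate the partitions $C_1,\dots,C_q$ of $X$ into sets of equal size. For each $j\ge2$, search for some $g_j\in G$ that maps $C_1$ to $C_j$ and fixes the other sets pointwise. This is an orbit computation on at most $2^n$ subsets. Then test whether the link $\tau_j\colon x\leftrightarrow x^{g_j}$, for $x\in C_1$, lies in $G$. If all tests succeed, the $\tau_j$ define an orbitopal symmetry.

Conversely, suppose that the $C_j$ are the blocks of an orbitopal symmetry. Then $g_j$ exists, and $G$ contains a link $\sigma$ between $C_1$ and a third block. For any choice of $g_j$, Lemma 3.1 yields a rotation in $G$ with links $\sigma$ and $\tau_j$. Hence $\tau_j\in G$. □

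By Corollary 2.2, the exponent in Theorem 4.2 is optimal up to a constant factor under ETH. The classification for polynomially many blocks needs no such hypothesis.

**Corollary 4.3.** *Fix a rational $\alpha\in[0,1)$, and restrict the detection problem to instances with $q\ge n^\alpha$. For $\alpha<1/3$, it is $\mathcal{NP}$-complete, even if generators of $G$ are given. For $\alpha\ge1/3$, it is solvable in polynomial time if generators are given, and it is polynomially Turing equivalent to graph isomorphism if they are not.*

*Proof.* For $\alpha<1/3$, choose a positive integer $k$ with $k/(3k+1)\ge\alpha$. Apply Theorem 2.1 with $s\ge3$ and $q=s^k$. Then $n=s^{3k+1}$, so $q\ge n^\alpha$.

For $\alpha\ge1/3$, we have $n/q^3\le1$. The algorithm of Theorem 4.2 is then polynomial, and a graph isomorphism oracle supplies the generators.

For the reverse reduction, we pad the construction in [4]. Given two graphs on $\nu\ge2$ vertices, let $q=(\nu+1)^k$, where $k/(k+1)\ge\alpha$. Take $q-1$ copies of the first graph and one copy of the second. Add to each copy an apex adjacent to all its vertices. Introduce a variable for each vertex and a constraint $x_u+x_v\le1$ for each edge. The apices have objective coefficient $1$, and all other variables have coefficient $0$. Then $n=q(\nu+1)$, so $q\ge n^\alpha$.

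If the graphs are isomorphic, the copies are the blocks of an orbitopal symmetry. Conversely, in any orbitopal symmetry the $q$ apices form one row. Symmetries then map each copy to every other, apex to apex, so the graphs are isomorphic. □
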